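# Eisenberg–Gale Duality under Social Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Fisher market with continuous, concave, and homogeneous (CCH) utilities, excess supply is a subgradient of one convex function, the Eisenberg–Gale dual. We determine which forms of social influence preserve this property. Consider a buyer whose utility is CCH in her own bundle of at least three goods and depends continuously on her neighbors' bundles. We prove that a convex dual exists for all choices of CCH neighbors and budgets if and only if she is an *imitator*: she spends price-independent shares of her budget on scaled copies of her neighbors' bundles, and the rest as an ordinary buyer. A market of imitators on any network, none of whom buys only copies, has the same aggregate demand as an ordinary market with PageRank budgets. Even guaranteeing unique equilibrium prices forces a buyer's cost function, up to a price-independent factor, to depend on her neighbors' bundles only through their market values. Every utility that violates this condition makes approximate equilibrium PPAD-hard when copies of it, on disjoint sets of goods, are combined with ordinary buyers. For utilities that respond only to the proportions within each neighbor's bundle, guaranteed uniqueness, guaranteed duality, and imitation are equivalent.

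## 1 Introduction

An old question in consumer theory asks when many consumers act like one. Gorman (1953) identified the preferences whose aggregate demand does not depend on the distribution of income. Eisenberg (1961), extending Eisenberg and Gale (1959), showed that homogeneity suffices for aggregation when incomes are fixed. His theorem underlies much of the algorithmic theory of Fisher markets. Equilibrium prices minimize a convex function, the Eisenberg–Gale dual, and *tâtonnement* is gradient descent on that function (Cheung et al., 2013).

These results concern consumers who ignore one another. Chen and Teng (2011) let utilities depend on neighbors' bundles in a social network, and showed that equilibrium then becomes PPAD-hard. Zhao, Goktas, and Greenwald (2023) sought to recover the Eisenberg–Gale theory in such *influence Fisher markets*. For utilities that are CCH in the buyer's own bundle, they replaced the convex program by a pseudo-game and derived one dual per buyer, each holding the other buyers' bundles fixed. They stated convergence guarantees under further assumptions, which include joint concavity.

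This leaves open when the market has a *single* convex dual that accounts for the buyers' reactions to one another. Joint concavity does not supply examples, since together with homogeneity it excludes all influence (Proposition 1).

In this paper, we answer the question for three or more goods and positive prices. Eisenberg's theorem holds whoever the other CCH buyers are, and we ask for the same guarantee. We fix one buyer's utility, which we call an *influence rule*, and let the rest of the market vary. We assume neither a parametric form nor differentiability.

First, we show that a rule always yields a convex dual if and only if it is an *imitation rule* (Theorem 2). The main step needs only uniqueness of equilibrium prices, which already forces the buyer to treat each neighbor's bundle as one *composite* good (Theorem 1). For instance, if her friend swaps tea for coffee at equal cost, her own demand for phones cannot change. For *scale-free* rules, which respond only to the proportions within each neighbor's bundle, uniqueness is equivalent to duality (Theorem 3).

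Next, we show that imitators can be combined on any network, including one with cycles, as long as no closed group buys only copies. The market then has the equilibrium prices of an ordinary market whose budgets are redistributed by PageRank (Theorem 4).

Finally, we show that the obstruction is also computational (Theorem 5). Every non-composite rule, however weak its influence, yields PPAD-hard markets whose social network is a disjoint union of stars. The only scale-free rules left are imitation rules with some negative shares. Under mild smoothness and rationality conditions, these yield CLS-hard markets at exponential precision.

**Related Work.** Datar (2025) extends the variational approach of Zhao et al. beyond homogeneous utilities. He obtains uniqueness when the market's pseudo-gradient is strictly monotone, and a convex program when its Jacobian is symmetric and negative semidefinite. Those are sufficient conditions on a whole market, whereas we give a necessary and sufficient condition on one buyer's utility. Closest in spirit are Gorman (1953) and Pollak (1976), who asks when long-run demand is integrable in a linear model of habit formation.

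The linear system satisfied by imitators is that of Friedkin and Johnsen (1990). Bressan et al. (2016) obtain PageRank market shares from copying in a model without prices. Centralities also determine prices in the Cobb–Douglas economies of Ghiglino and Goyal (2010) and Li et al. (2026). Our main contribution is the converse, that imitation is forced.

Our construction of two equilibria adapts the classical link between the weak axiom and uniqueness (Mas-Colell et al., 1995, §17.F), using a two-observation homothetic rationalization (Varian, 1983). Our reductions use price-regulating buyers, as in Chen and Teng (2009). The idea of deriving hardness from any failure of a structural condition is due to Chen et al. (2017), in exchange markets. Our hardness result is incomparable with that of Chen and Teng (2011), who need only four goods but treat a particular family of utilities.

## 2 Preliminaries

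In this section, we review cost functions and define the guarantees that we characterize.

### 2.1 Notation

We write $x\gg0$ if all entries of a vector or matrix $x$ are positive, $\mathbf 1$ for the all-ones vector, and $e_j$ for the $j$th unit vector. The rows of a matrix $Y$ are $y_1,\dots,y_d$, so $Yp=(p\cdot y_k)_k$. The symbol $\partial$ denotes the superdifferential of a concave function or the subdifferential of a convex one, and $\partial_k$ denotes a partial derivative. Homogeneous means homogeneous of degree one unless stated otherwise. **Prices are strictly positive throughout.**

### 2.2 Cost Functions

A utility $u:\mathbb R^m_+\to\mathbb R_+$ is **CCH** if it is continuous, concave, homogeneous, and not identically zero. Its unit cost is $c(p)=\min\{p\cdot x:u(x)\ge1\}$. The functions that arise in this way, called **cost functions**, are exactly the positive, concave, homogeneous functions on $\mathbb R^m_{++}$. A buyer with budget $b$ demands the set $b\,\partial\log c(p)$, where
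$$\partial\log c(p)=\{x\ge0:\ p\cdot x=1,\ \ c(q)\le c(p)\,q\cdot x\ \text{ for all }q\gg0\}.\tag{1}$$

An **ordinary buyer** has a fixed CCH utility. One example is a buyer with a compact set $\mathcal Z\subset\mathbb R^m_+\setminus\{0\}$ of **baskets**. Her cost function is $\min_{z\in\mathcal Z}p\cdot z$, and she spends her budget on any mixture of the cheapest baskets. With one basket, she is a Leontief buyer.

### 2.3 Influence Fisher Markets

An influence Fisher market has supplies $s\gg0$ and buyers with budgets $b_i>0$, whose utilities may depend on their neighbors' bundles. An allocation $X$ is a **Nash equilibrium (NE) at $p$** if each bundle is optimal within its owner's budget, given the other bundles. If also $\sum_ix_i=s$, then $(X,p)$ is a **competitive equilibrium (CE)**.

A **dual** of the market is a convex function $V$ on $\mathbb R^m_{++}$ such that
$$s-\sum_ix_i\in\partial V(p)\qquad\text{for every $p$ and every NE $X$ at $p$.}$$
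The NE-oracle *tâtonnement* of Zhao et al., with an exact oracle, is then subgradient descent on $V$. A market of ordinary buyers has the Eisenberg–Gale dual $V(p)=s\cdot p-\sum_ib_i\log c_i(p)$.

**Definition 1 (Influence rule).** An influence rule on $m$ goods with $d$ neighbors is a family of CCH utilities $u(\cdot\,;Y)$, indexed by $Y\in\mathbb R^{d\times m}_{++}$, whose cost function $c(p;Y)$ is continuous in $(p,Y)$.

Continuity of $c$ follows from joint continuity of $u$, which Zhao et al. assume. We write $D(p;Y)=\partial_p\log c(p;Y)$ for the demand with budget one.

**Assumption 1.** There are $m\ge3$ goods.

A **star market** for $u$ consists of one **follower** with utility $u$, her $d$ neighbors, and any number of **bystanders**. Neighbors and bystanders are ordinary, and the neighbors always demand strictly positive bundles. Budgets and supplies are arbitrary.

The market is **regular** if some bystander has utility $\prod_jx_j^{1/m}$. Without influence, this bystander makes the dual strictly convex, so equilibrium prices are unique.

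**Definition 2.** A rule is **aggregable** if every star market for it has a dual. It is **determinate** if every regular star market for it has at most one CE price vector.

All proofs are in the appendix. The following observation explains why we do not assume joint concavity.

**Proposition 1.** *If an influence rule is jointly concave in $(x,Y)$, then it does not depend on $Y$.*

## 3 Existence of a Dual via Imitation

We begin with the consequences of uniqueness. A positive factor $\Gamma(Y)$ in the cost function has no effect on demand, so each form below allows one.

**Definition 3 (Composite rule).** A rule is composite if, for some positive continuous functions $\Gamma$ and $C$,
$$c(p;Y)=\Gamma(Y)\,C(p,Yp).$$

**Theorem 1.** *Under Assumption 1, every determinate rule is composite. Moreover, if a rule is not composite, then for every budget of the follower some regular star market has two CE price vectors.*

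The existence of a dual also separates the two arguments of $C$.

**Definition 4 (Imitation rule).** A rule is an imitation rule if
$$c(p;Y)=\Gamma(Y)\,c_0(p)^{1-\kappa}\,\Psi(Yp),\tag{2}$$
where $\kappa\in[0,1]$, $c_0$ is a cost function, and $\Psi:\mathbb R^d_{++}\to\mathbb R_{++}$ is differentiable, nondecreasing, and homogeneous of degree $\kappa$. It is a **Friedkin–Johnsen rule** if $\Psi(b)=\prod_kb_k^{w_k}$.

Taking directional derivatives of the logarithm of (2) gives
$$D(p;Y)=(1-\kappa)\,\partial\log c_0(p)+\sum_kw_k(Yp)\,\frac{y_k}{p\cdot y_k},\qquad w_k(b)=b_k\,\partial_k\log\Psi(b).\tag{3}$$
The weights $w_k$ are nonnegative and, by Euler's identity, sum to $\kappa$. The buyer thus spends a share $w_k$ of her budget on a scaled copy of neighbor $k$'s bundle. These shares may depend on the neighbors' budgets, but not on prices.

If $u_0$ is the utility with cost $c_0$, the Friedkin–Johnsen utility is, up to a factor,
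$$u(x;Y)=\max\Big\{u_0(z)^{1-\kappa}\prod_kt_k^{w_k}:\ z+\sum_kt_ky_k\le x,\ \ z,t\ge0\Big\}.$$

**Theorem 2.** *Under Assumption 1, a rule is aggregable if and only if it is an imitation rule. Every such rule is determinate.*

A rule is **scale-free** if $D(p;\Theta Y)=D(p;Y)$ for all positive diagonal matrices $\Theta$. This holds, for example, if $u$ is homogeneous of some degree in each neighbor's bundle.

**Theorem 3.** *Under Assumption 1, a scale-free rule is composite if and only if, for some functions $h,\gamma$ and real numbers $w_k$,*
$$\log c(p;Y)=h(p)+\sum_kw_k\log(p\cdot y_k)+\gamma(Y).\tag{4}$$
*For a scale-free rule, the following are equivalent:*

1. *It is determinate.*
2. *It is aggregable.*
3. *It satisfies (4) with all $w_k\ge0$.*
4. *It is a Friedkin–Johnsen rule.*

We call a rule of the form (4) with some $w_k<0$ a **snob rule**.

## 4 Computation of Competitive Equilibrium via PageRank

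Theorem 2 tests a rule only on stars. We now show that the rules that pass this test can be combined on general networks.

Let each buyer $i$ have an imitation rule with parameters $(c_i,\kappa_i,\Psi_i)$. Ordinary buyers are the case $\kappa_i=0$. After dropping $\Gamma$, formula (2) defines a cost function whenever the neighbors' bundles are nonzero, and (3) still holds. We allow all such bundles in this section.

Let $W_{ik}$ be the weight that $i$ puts on $k$ in (3), evaluated at her neighbors' budgets, with $W_{ik}=0$ if $k$ is not her neighbor.

**Assumption 2.** The matrix $I-W$ is invertible.

This says that no group of buyers spends all its money on copies within the group. It holds if every $\kappa_i<1$, or if the network is acyclic. Define
$$M=(I-W)^{-1}\operatorname{diag}(1-\kappa_1,\dots,1-\kappa_n),\qquad\tilde b=M^Tb.$$
The vector $\tilde b$ is a personalized PageRank. Each unit of money moves from $i$ to $k$ with probability $W_{ik}$ and stops with probability $1-\kappa_i$, and $\tilde b_k$ is the expected amount that stops at $k$.

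**Theorem 4.** *In a market of imitators satisfying Assumption 2, $X$ is an NE at $p$ if and only if*
$$x_i=b_i\sum_kM_{ik}\,\xi_k\quad\text{for all $i$, for some }\xi_k\in\partial\log c_k(p).\tag{5}$$
*Hence the market has the same aggregate demand and CE prices as the ordinary market with cost functions $c_k$ and budgets $\tilde b_k$. It has the dual $V(p)=s\cdot p-\sum_k\tilde b_k\log c_k(p)$.*

The market is therefore solved by one matrix inversion and one Eisenberg–Gale program. With the algorithm of Orlin (2010) for linear markets, this gives the following.

**Corollary 1.** *Suppose in addition that each $c_k$ comes from a linear utility and that each good is valued by some buyer with $\kappa_k<1$. Given rational valuations, $W$, $b$, and $s$, an exact rational CE can be computed in polynomial time.*

## 5 Hardness of Competitive Equilibrium via Price Regulation

To pose a computational problem for a fixed rule $u$, we use many copies of it. In a **$u$-market**, the goods include disjoint blocks of $m$ goods. Each buyer is either ordinary or a follower who applies $u$ to one block. A follower's neighbors are ordinary buyers who demand exactly the goods of that block and influence nobody else. The social network is thus a disjoint union of stars, and a matching if $d=1$.

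An **$\varepsilon$-equilibrium** is a price vector $p$ with an NE at $p$ such that $|\sum_ix_{ij}-s_j|\le\varepsilon s_j$ for each good $j$. The problem $\mathrm{EQ}(u)$ asks for a vector within distance $\varepsilon$, in the maximum norm, of the prices of some $\varepsilon$-equilibrium of a given $u$-market.

**Theorem 5.** *Let $u$ be a rule satisfying Assumption 1.*

1. *If $u$ is not composite, then $\mathrm{EQ}(u)$ is PPAD-hard for some constant $\varepsilon=\varepsilon(u)>0$, even if each ordinary buyer has at most two baskets.*
2. *If $u$ is a snob rule with a rational negative weight, and $h$ is twice continuously differentiable on some nonempty open set, then $\mathrm{EQ}(u)$ is CLS-hard when $\varepsilon$ is given in binary. Here each ordinary buyer has at most two baskets or a parabolic arc of baskets.*

*All the markets constructed have an exact CE.*

By Theorem 3, every scale-free rule is a Friedkin–Johnsen rule, a snob rule, or non-composite. The first kind reduces to Eisenberg–Gale. The other two are hard, under the conditions just stated.

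## 6 Examples

Composite rules pass a simple test. If $Yp=Y'p$ and $Ye_j=Y'e_j$, then $\log c(p+te_j;Y)-\log c(p+te_j;Y')$ is constant in $t$. So the possible demands for good $j$ at $p$ are the same under $Y$ and $Y'$.

**Bandwagon valuations.** Let $m=3$, $d=1$, $\omega>0$, and $0\ne\rho\le1$, and set
$$u(x;y)=\Big(\sum_j(1+\omega y_j)\,x_j^\rho\Big)^{1/\rho}.$$
The case $\rho=1$ is a linear influence function of Chen and Teng (2011). Compare $y=(3,3,4)$ with $y'=(5,1,4)$ at $p=\mathbf 1$.

If $\rho=1$, the buyer switches from good 3 to good 1. If $\rho<1$, her demand for good 3 is $(1+4\omega)^\sigma/\sum_j(1+\omega y_j)^\sigma$, where $\sigma=1/(1-\rho)\ne1$. This changes because $t^\sigma$ is strictly convex or strictly concave. The rule is therefore not composite for any $\omega>0$, and Theorems 1 and 5 apply.

**A determinate rule that is not aggregable.** Fix $z\gg0$ and let $u(x;y)=\min_jx_j/(z_j+y_j)$. If the neighbor has budget $b$, the follower spends the share $b/(p\cdot z+b)$ on copies. This depends on $p$, so the rule is not an imitation rule.

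Suppose the neighbor demands $y$ at $p$ and $y'$ at $q$. Then $(q\cdot y)(p\cdot y')\ge b^2$ by (1). Put $\alpha=p\cdot z+b$ and $\beta=q\cdot z+b$. By the AM–GM inequality, the follower's unit-budget demands $x,x'$ satisfy
$$q\cdot x+p\cdot x'\ \ge\ 2+\frac{(\sqrt\alpha-\sqrt\beta)^2\big((\sqrt\alpha+\sqrt\beta)^2-b\big)}{\alpha\beta}\ \ge\ 2.$$
Hence $(q-p)\cdot(x'-x)\le0$. Ordinary buyers satisfy the same inequality, and the Cobb–Douglas bystander satisfies it strictly for $p\ne q$, so the rule is determinate. Thus scale-freeness cannot be dropped from Theorem 3.

## 7 Conclusion

With three or more goods, imitation is the only form of influence that preserves the Eisenberg–Gale dual for all CCH neighbors and budgets. When imitation is not confined to a closed group, its whole effect on prices is a redistribution of budgets. Rules that do not treat neighbors' bundles as composite goods lead to multiple equilibria and to PPAD-hardness.

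These results concern guarantees that hold for all neighbors. Other rules may have duals when the neighbors are restricted, for example to CES utilities. We also leave open the case of two goods, the complexity of composite rules that are neither scale-free nor imitation rules, and upper bounds matching Theorem 5.

## Appendix A: Preliminaries

The facts in Section 2.2 are standard properties of support functions (Rockafellar, 1970, §§10, 13, 23). Cost functions are nondecreasing. For a rule $u$, write $f=\log c$. Its one-sided derivative in the price direction $v$ is
$$f'(p;Y;v)=\min_{x\in D(p;Y)}v\cdot x.$$
By (1) and the continuity of $c$, the correspondence $D$ is locally bounded with closed graph, hence upper hemicontinuous.

A Pure-Circuit instance has a set of nodes, each the output of exactly one gate. A solution assigns $0$, $1$, or $\bot$ to each node so that:

- A NOT gate negates an input in $\{0,1\}$.
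- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
- A PURIFY gate has two outputs, at least one of which is in $\{0,1\}$. If its input is in $\{0,1\}$, both outputs equal the input.

**Theorem A** (Deligkas et al., 2022, Corollary 2.3). *Pure-Circuit with these gates is PPAD-complete, even if every node is the input of exactly one gate.*

**Theorem B** (Fearnley et al., 2025). *Given a rational quadratic polynomial $Q$ and a rational $\zeta>0$ in binary, it is CLS-hard to find $t\in[-1,1]^N$ such that $\partial_iQ(t)\le\zeta$ whenever $t_i<1$, and $\partial_iQ(t)\ge-\zeta$ whenever $t_i>-1$.*

## Appendix B: Omitted Proofs

**Proof of Proposition 1.** Let $Y,Y'\gg0$. For small $\epsilon>0$, the matrix $Y''=(Y-\epsilon Y')/(1-\epsilon)$ is positive. Concavity and homogeneity give
$$u(x;Y)\ge\epsilon\,u(x/\epsilon;Y')+(1-\epsilon)\,u(0;Y'')=u(x;Y').$$
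Now exchange $Y$ and $Y'$. ∎

### B.1 Uniqueness

**Lemma 1.** *Every determinate rule satisfies*
$$Y'p=Yp\ \text{ and }\ Y'v\le Yv\quad\Longrightarrow\quad f'(p;Y';v)\le f'(p;Y;v).\tag{6}$$
*If (6) fails with $Y'v=Yv$, then for every follower budget $b_0$ some regular star market has two CE price vectors.*

*Proof.* Suppose the hypotheses of (6) hold and $\delta=f'(p;Y';v)-f'(p;Y;v)>0$. Adding a multiple of $p$ to $v$ changes neither $\delta$ nor $(Y'-Y)v$, so assume $\mathbf 1\cdot v=0$. Choose $b_0$ with
$$b_0\delta+\sum_kv\cdot(y_k'-y_k)>0.$$
Any $b_0>0$ works if $Y'v=Yv$.

Give neighbor $k$ the baskets $y_k,y_k'$ and the budget $b_k=p\cdot y_k$. She may demand $y_k$ at $p$. At $q=p+tv$, for small $t>0$, she may demand $b_ky_k'/(q\cdot y_k')$, which tends to $y_k'$ as $t\to0$.

Let the follower choose a demand minimizing $v\cdot x$ at $p$, and any demand at $q$. Add a Cobb–Douglas bystander, and let $A$ and $A'$ be the total demands of these buyers at $p$ and $q$. By upper hemicontinuity and the choice of $b_0$, we have $v\cdot(A'-A)>0$ for small $t$. Fix such a $t$.

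Take the supply $L\mathbf 1$ with $L$ large, and put $z=L\mathbf 1-A\gg0$ and $z'=L\mathbf 1-A'\gg0$. Since $p\cdot A=q\cdot A'$ and $\mathbf 1\cdot v=0$, the numbers $p\cdot z$ and $q\cdot z'$ have a common value $\beta$. For large $L$,
$$(q\cdot z)(p\cdot z')=(\beta-t\,v\cdot A)(\beta+t\,v\cdot A')>\beta^2 .$$

Add a bystander with budget $\beta$ and baskets $z$ and $\beta z'/(p\cdot z')$. These cost the same at $p$, and the second is cheaper at $q$. She may therefore demand $z$ at $p$ and $z'$ at $q$. Both price vectors clear the market. ∎

**Lemma 2.** *Let $m\ge3$. Suppose that, for all $p,q$, the difference $f(q;Y)-f(p;Y)$ depends on $Y$ only through $(Yp,Yq)$. Then the rule is composite.*

*Proof.* Fix linearly independent $p,q\gg0$. Write $f(q;Y)-f(p;Y)=F(Yp,Yq)$, where $F$ is defined on the open convex set $\Omega=\{(Yp,Yq):Y\gg0\}$.

We first show that $F$ is additively separable. Take $r\gg0$ outside the span of $p$ and $q$. The linear map $Y\mapsto(Yp,Yq,Yr)$ is onto, so locally we can vary $(\alpha,\beta)=(Yp,Yq)$ freely while holding $Yr$ fixed. The identity
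$$F(Yp,Yq)=[f(q;Y)-f(r;Y)]-[f(p;Y)-f(r;Y)]$$
then shows that, near each point of $\Omega$, $F(\alpha,\beta)=\phi_1(\beta)-\phi_0(\alpha)$ with $\phi_0,\phi_1$ continuous.

The germ of $\phi_0$ at $\alpha$, modulo constants, is locally constant in $\beta$. As $\Omega$ is convex, it is independent of $\beta$. As $\mathbb R^d_{++}$ is simply connected, these germs patch together to one continuous function $\phi_0$. Then $F+\phi_0$ is locally independent of $\alpha$, so by convexity it equals a function $\phi_1(\beta)$ on all of $\Omega$.

Put $\gamma(Y)=f(p;Y)-\phi_0(Yp)$ and $\tilde f=f-\gamma$. Then $\tilde f(p;Y)=\phi_0(Yp)$ and $\tilde f(q;Y)=\phi_1(Yq)$. Let $r\gg0$ again be any vector outside the span of $p$ and $q$. By hypothesis, $\tilde f(r;Y)$ is a function of $(Yp,Yr)$, and also a function of $(Yq,Yr)$.

Choose $\ell$ with $\ell\cdot p=1$ and $\ell\cdot q=\ell\cdot r=0$. Any matrix $E$ with $Er=0$ is the sum of $(Ep)\ell^T$, which annihilates $q$ and $r$, and $E-(Ep)\ell^T$, which annihilates $p$ and $r$. So $\tilde f(r;\cdot)$ is locally constant, hence constant, on each convex set $\{Y\gg0:Yr=b\}$.

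Define the continuous function $\Phi(r,b)=\tilde f\big(r;\,b\mathbf 1^T/(\mathbf 1\cdot r)\big)$. We have shown that
$$f(r;Y)=\Phi(r,Yr)+\gamma(Y)\tag{7}$$
for a dense set of $r$. By continuity it holds for all $r$. ∎

**Lemma 3.** *If $m\ge3$ and the rule is not composite, there are an index $k$ and rational $p^*\gg0$, $Y\gg0$, $a\ne0$, and $v$ such that $Y'=Y+e_ka^T\gg0$, $\ a\cdot p^*=a\cdot v=0$, and*
$$\min_{x\in D(p^*;Y')}v\cdot x>\max_{x\in D(p^*;Y)}v\cdot x.\tag{8}$$

*Proof.* By Lemma 2, there are $p,q,Y,Y'$ with $Yp=Y'p$ and $Yq=Y'q$ such that $f(q;Y)-f(p;Y)\ne f(q;Y')-f(p;Y')$. Changing rows one at a time, we may assume $Y'-Y=e_ka^T$.

Let $v=q-p$. The functions $f(p+tv;Y)$ and $f(p+tv;Y')$ are Lipschitz on $[0,1]$ and have different increments. So at some $t\in(0,1)$ both are differentiable, with different derivatives. This gives (8) at $p^*=p+tv$, after exchanging $Y$ and $Y'$ if necessary.

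By upper hemicontinuity, (8) survives small perturbations. Approximate $Y$ and $a$ by rationals, and then project rational approximations of $p^*$ and $v$ onto $a^\perp$. ∎

**Proof of Theorem 1.** If the rule is not composite, Lemma 3 gives a violation of (6) with $Y'v=Yv$. Apply Lemma 1. ∎

### B.2 Duality

**Lemma 4.** *Let $m\ge3$. Suppose that (6) holds and that $f(p;Y)=h(p)+\psi(Yp)+\gamma(Y)$ with $h,\psi$ continuous. Then the rule satisfies Definition 4 with $\Psi$ proportional to $e^\psi$, except that $\Psi$ need not be differentiable.*

*Proof.* Every pair $(p,b)$ of positive vectors has $b=Yp$ for some $Y\gg0$. So homogeneity of $c$ gives
$$h(\lambda p)-h(p)+\psi(\lambda b)-\psi(b)=\log\lambda\qquad\text{for all }p,b,\lambda.$$
Thus $\psi(\lambda b)-\psi(b)$ depends only on $\lambda$. It is continuous and additive in $\log\lambda$, so it equals $\kappa\log\lambda$ for some $\kappa$. Then $h(\lambda p)-h(p)=(1-\kappa)\log\lambda$.

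Given $b$ and $k$, take $p=\mathbf 1$, $v=e_1-e_2$, $Y'=b\mathbf 1^T/m$, and $Y=Y'+\epsilon e_kv^T$ with $\epsilon>0$ small. Then (6) says that the right derivative of $\psi$ at $b$ in direction $e_k$ is nonnegative. Hence the continuous function $\psi$ is nondecreasing, and $\kappa\ge0$.

Taking all rows of $Y$ equal to $y$ shows that $c_y(p)=e^{h(p)}(p\cdot y)^\kappa$ is a cost function. By taking limits, this holds for every nonzero $y\ge0$. The choice $y=e_l$ with $l\ne j$ shows that $h$ is nondecreasing in $p_j$. Hence $\kappa\le1$. If $\kappa=1$, then $h$ is nondecreasing and invariant under scaling, so it is constant and we are done.

Let $\kappa<1$ and fix $p$. The nonempty set $\partial\log c_y(p)-\kappa y/(p\cdot y)$ does not depend on $y$, because it is determined by the directional derivatives of $h$. Take $z$ in this set. Then $p\cdot z=1-\kappa$, and the choices $y=e_l$ show that $z\ge0$. The choice $y=z$ gives $z/(p\cdot z)\in\partial\log c_z(p)$.

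By (1), the function $c_0=e^{h/(1-\kappa)}$ therefore satisfies
$$c_0(q)\le c_0(p)\,\frac{q\cdot z}{p\cdot z}\qquad\text{for all }q.$$
As $p$ was arbitrary, $c_0$ is a minimum of linear functions, and so is a cost function. ∎

**Proof of Theorem 2.** Imitation rules are aggregable by Theorem 4, whose proof uses only (3).

Now let the rule be aggregable. Remove the Cobb–Douglas bystander from a regular star market. What remains has a dual, so its total demands $A$ at $p$ and $A'$ at $q$ satisfy $(q-p)\cdot(A'-A)\le0$. The removed bystander satisfies this inequality strictly when $p\ne q$, so $p$ and $q$ cannot both clear the market. The rule is therefore determinate, and (6) and (7) hold.

*Step 1: $\Phi$ is separable.* For $Z\gg0$ and $b\gg0$, let $Y_{Z,b}(p)$ have rows $b_kz_k/(p\cdot z_k)$. These are the demands of Leontief neighbors with baskets $z_k$ and budgets $b_k$.

Take a cycle of price vectors $p^1,\dots,p^{N+1}=p^1$, and put $v^l=p^{l+1}-p^l$. Sum the subgradient inequalities of the dual around the cycle, with the follower minimizing $v^l\cdot x$ at $p^l$. Divide by her budget and let it tend to infinity. This gives
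$$\sum_l\Phi'\big((p^l,b);\,(v^l,\,Y_{Z,b}(p^l)v^l)\big)\ge0,\tag{9}$$
where $\Phi'$ denotes the one-sided directional derivative.

For positive diagonal matrices $\Lambda$ and $\Theta$,
$$\Theta\,Y_{Z,b}(p)\,v=Y_{Z\Lambda^{-1},\,\Theta b}(\Lambda p)\,\Lambda v.$$
So the function $(p,b)\mapsto\Phi(\Lambda p,\Theta b)$ also satisfies all the inequalities (9). Let $\Phi_\epsilon$ be the average of these functions against a smooth, compactly supported mollifier in $(\log\Lambda,\log\Theta)$. Then $\Phi_\epsilon$ is smooth and tends to $\Phi$ pointwise. It satisfies (9) by dominated convergence, since locally bounded demands give bounded difference quotients.

Fix $Z$ and $b$, and consider the smooth vector field
$$g(p)=\nabla_p\Phi_\epsilon(p,b)+\sum_kb_k\,\frac{\partial\Phi_\epsilon}{\partial b_k}(p,b)\,\nabla_p\log(p\cdot z_k).$$
Refining the cycles in (9) shows that $g$ has a nonnegative integral around every closed polygon, in either orientation. Hence $g$ is a gradient, and its Jacobian is symmetric. With $n_k=\nabla_p(\partial\Phi_\epsilon/\partial b_k)(p,b)$, this says that
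$$\sum_kb_k\,\frac{z_k}{p\cdot z_k}\,n_k^T\quad\text{is symmetric for every }Z\gg0.$$

Varying $z_k$ alone shows that $a\,n_k^T$ is symmetric for all $a\perp p$. So $n_k$ is parallel to every such $a$, and $m\ge3$ forces $n_k=0$. Therefore
$$\Phi_\epsilon(p,b)=\Phi_\epsilon(p,\mathbf 1)+\Phi_\epsilon(\mathbf 1,b)-\Phi_\epsilon(\mathbf 1,\mathbf 1).$$
In the limit, $\Phi(p,b)=h(p)+\psi(b)$, and Lemma 4 applies. In particular, $h$ is concave.

*Step 2: $\psi$ is differentiable.* Monotonicity and homogeneity give $|\psi(b)-\psi(b')|\le\kappa\|\log b-\log b'\|_\infty$, so $\psi$ is locally Lipschitz.

Fix $b\gg0$ and $\delta_1,\delta_2\in\mathbb R^d$. For small $\epsilon>0$, let $Z\gg0$ have columns $b/m+\epsilon\delta_1$, $\ b/m+\epsilon\delta_2$, $\ b/m-\epsilon(\delta_1+\delta_2)$, and all other columns $b/m$. Then $Z\mathbf 1=b$, and $\delta_1,\delta_2$ lie in the range of $Z$. Since $\psi(Zp)$ is a difference of concave functions of $p$, the one-sided derivative $\psi'(b;\cdot)$ exists in every direction. It is Lipschitz in the direction.

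Consider a star market with Leontief neighbors $(Z,b)$. Its dual and $h$ are both differentiable at points $q$ arbitrarily close to $\mathbf 1$. At such a point the follower's demand is unique, so $v\mapsto\psi'(b;Y_{Z,b}(q)v)$ is linear.

Letting $q\to\mathbf 1$ shows that $\psi'(b;\cdot)$ is linear on the range of $Z$. As $\delta_1,\delta_2$ were arbitrary, it is linear on $\mathbb R^d$. A locally Lipschitz function with a linear directional derivative at $b$ is differentiable at $b$. ∎

**Proof of Theorem 3.** A rule of the form (4) is composite. Conversely, let a scale-free rule satisfy (7), and fix $\Theta$. The concave functions $f(\cdot\,;\Theta Y)$ and $f(\cdot\,;Y)$ have the same superdifferentials, so
$$\Phi(p,\Theta Yp)-\Phi(p,Yp)=\theta(Y)$$
is independent of $p$.

For linearly independent $p$ and $q$, the function $\theta$ depends only on $Yp$, and also only on $Yq$. The kernels of these two maps span all matrices, so $\theta$ is locally constant, hence constant. Thus $\Phi(p,\Theta b)-\Phi(p,b)$ depends only on $\Theta$. It is continuous and additive in $\log\Theta$, so it equals $\sum_kw_k\log\Theta_{kk}$. This gives (4).

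A determinate rule is composite and satisfies (6), so Lemma 4 gives $w\ge0$. If (4) holds with $w\ge0$, then (6) holds by differentiation, and Lemma 4 shows that the rule is a Friedkin–Johnsen rule. The remaining implications follow from Theorem 2. ∎

**Proof of Theorem 4.** The matrix $W$ is nonnegative with row sums $\kappa_i\le1$. By Assumption 2 and the Perron–Frobenius theorem, its spectral radius is below one. Hence $M\ge0$ and $M\mathbf 1=(I-W)^{-1}(I-W)\mathbf 1=\mathbf 1$.

In an NE every buyer spends her budget, so (3) gives
$$\frac{x_i}{b_i}=(1-\kappa_i)\,\xi_i+\sum_kW_{ik}\frac{x_k}{b_k},\qquad\xi_i\in\partial\log c_i(p).$$
Solving this system gives (5). Conversely, (5) defines nonnegative bundles with $p\cdot x_i=b_i$ that satisfy the system, so they form an NE by (3). Finally, summing (5) gives $\sum_ix_i=\sum_k\tilde b_k\xi_k$. ∎

### B.3 Hardness

Both reductions use one construction, which makes block prices prescribed affine functions of a point $t\in[-1,1]^N$.

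Fix rational $p^*\gg0$ and $\bar A\ge0$ in $\mathbb R^m$, and a rational $B>0$. Each block $r$ comes with a rational affine map $\pi_r:\mathbb R^N\to\mathbb R^m$. It also has **tenants**, buyers with total budget at most $B$ who want only its goods. Let $\Delta\ge1$ bound the absolute values of the coefficients of the $\pi_r$, the number of variables in each $\pi_r$, and the number of blocks in which each variable occurs.

**Lemma 5.** *There is a constant $C_0$, depending only on $p^*,\bar A,B$, with the following property. Given rationals $\tau\in(0,1)$ and $0<\eta\le\tau/(C_0\Delta)^{C_0}$, one can construct in polynomial time extra goods $0,1,\dots,N$, supplies, and extra buyers with at most two baskets, such that, for any tenants, every $(\eta/3)$-equilibrium satisfies the following.*

1. *We have $|p_0-1|\le\eta$, the numbers $t_i=(p_i/p_0-1)/\eta$ lie in $[-1,1]$, and block $r$ has prices $p_0(p^*+\eta\,\pi_r(t))$.*
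2. *Let $A_r$ be the total demand of the tenants of block $r$, and put $F_i=\sum_r\partial_i\pi_r\cdot(A_r-\bar A)$. If $t_i<1$ then $F_i<\tau$, and if $t_i>-1$ then $F_i>-\tau$.*

*Proof.* In this proof, $O(\cdot)$ hides factors polynomial in $\Delta$ and independent of $N$ and $\eta$. Let $\bar p$ equal $1$ on the extra goods and $p^*$ on each block. The target price of good $j$ in block $r$ is the linear form
$$\ell\cdot p=p_0\big(p_j^*+\eta\,\pi_{rj}(0)\big)+\sum_i\partial_i\pi_{rj}\,(p_i-p_0).$$
Split its coefficient vector into positive and negative parts, $\ell=\ell^+-\ell^-$. We add four kinds of buyers.

- Each good other than $0$ has an *anchor*, with budget $1$, who wants only that good.
- Each block good $(r,j)$ has an *arbitrageur*, with baskets $z=e_{rj}+\ell^-$ and $z'=\ell^+$ and budget $2R\,\bar p\cdot z$. Here $R=4\max_j\big((B+1)/p_j^*+\bar A_j\big)$.
- Each good $i\in\{1,\dots,N\}$ has two *clamps*, each with budget $K$. The upper clamp has baskets $e_i$ and $(1+\eta)e_0$. The lower clamp has baskets $e_i$ and $(1-\eta)e_0$.
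- One buyer wants only good $0$. Her budget $T$ is $3/\eta$ times the sum of all other budgets, counting $B$ for each block's tenants.

Good $0$ has supply $T$. The supplies of the other goods are sums of the following contributions: each anchor's demand at $\bar p$, the vector $R(z+z')$ for each arbitrageur, $K$ units of each good $i\ge1$, and $\bar A$ in each block. Thus $R\le s_{rj}\le5R/4$.

Let $B'=O(1)$ bound, for every $i\ge1$, both the total budget of the anchor and arbitrageurs who want good $i$ and their contribution to $s_i$. Set $K=100B'$.

*Part 1.* Spending on good $0$ lies between $T$ and $(1+\eta/3)T$, so approximate clearing gives $|p_0-1|\le\eta$.

If $p_i>(1+\eta)p_0$, neither clamp buys good $i$, and its demand is at most $2B'$. If $p_i<(1-\eta)p_0$, both clamps buy only good $i$, and its demand is at least $2K$. Both cases contradict $K\le s_i\le1.01K$. So $t\in[-1,1]^N$, and $\ell\cdot p=p_j^*+O(\eta)$.

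If $p_{rj}>\ell\cdot p$, the arbitrageur buys none of good $(r,j)$. Its demand is then at most $2(B+1)/p_j^*\le R/2$. If $p_{rj}<\ell\cdot p$, she buys $2R\,(\bar p\cdot z)/(p\cdot z)\ge2R-O(\eta)$ units. Both cases contradict $R\le s_{rj}\le5R/4$. So $p_{rj}=\ell\cdot p$.

*Part 2.* Let $g$ equal $1$ on good $i$, $\partial_i\pi_r$ on each block $r$, and $0$ elsewhere. Every arbitrageur has $g\cdot z=g\cdot z'$ and $p\cdot z=p\cdot z'$. However she mixes her baskets, her demand $x$ therefore satisfies
$$g\cdot x=g\cdot R(z+z')+O(\eta).$$
Each anchor's demand is within $O(\eta)$ of her contribution to supply.

Only $O(1)$ of these buyers want a good in the support of $g$, and those goods have supply $O(1)$. So taking the inner product of $g$ with the excess demand gives
$$H_i-K+F_i=O(\eta),$$
where $H_i$ is the amount of good $i$ bought by its two clamps.

If $t_i<1$, the upper clamp buys only good $i$, so $H_i\ge K-O(\eta)$. If $t_i>-1$, the lower clamp buys none of it, so $H_i\le K+O(\eta)$. Part 2 follows for large $C_0$. ∎

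**Proof of Theorem 5.**

*Part 1.* Take $p^*,Y,Y',a,v,k$ from Lemma 3. The tenants of each block are a follower with budget $1$ and her neighbors. Neighbor $l$ has basket $y_l$ and budget $p^*\cdot y_l$, and neighbor $k$ also has the basket $y_k+a$.

At block prices $q$ near $p^*$, the neighbors' bundles are near $Y'$ if $a\cdot q<0$, and near $Y$ if $a\cdot q>0$. Choose a rational $\bar A\ge0$ such that $v\cdot(\bar A-\sum_ly_l)$ lies strictly between the two sides of (8). Since $a\cdot v=0$, upper hemicontinuity gives a rational $\delta\in(0,1)$ such that, for all $q$ near $p^*$, the tenants' total demand $A$ satisfies
$$a\cdot q<0\ \Rightarrow\ v\cdot(A-\bar A)\ge\delta,\qquad a\cdot q>0\ \Rightarrow\ v\cdot(A-\bar A)\le-\delta.\tag{10}$$

Given an instance from Theorem A, create a variable $t_r$ and a block for each node $r$. Define an affine function $L_r$ from the gate whose output is $r$:

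- For NOT with input $i$, set $L_r=-t_i$.
- For NOR with inputs $i,j$, set $L_r=-t_i-t_j-1$.
- For PURIFY with input $i$, set $L_r=t_i+\tfrac12$ for one output and $L_r=t_i-\tfrac12$ for the other.

Apply Lemma 5 with $\tau=\delta/2$ and $\pi_r(t)=t_rv-\theta L_r(t)\,a$, for a small constant $\theta>0$. Here $\Delta$ is a constant, so $\eta$ can be a constant small enough for (10) to apply. The prices $q$ of block $r$ satisfy
$$a\cdot q=-p_0\,\eta\,\theta\,\|a\|^2L_r(t).$$

The tenants' demands are bounded by a constant, and each variable occurs in at most two of the functions $L$. So for small $\theta$, we have $|F_r-v\cdot(A_r-\bar A)|\le\delta/2$. Now (10) and Lemma 5 give
$$L_r(t)>0\ \Rightarrow\ t_r=1,\qquad L_r(t)<0\ \Rightarrow\ t_r=-1.$$

Choose the constant $\varepsilon\le\eta/3$ so that a solution of $\mathrm{EQ}(u)$ determines an estimate $\hat t$ within $1/8$ of $t$. Assign node $r$ the value $1$ if $\hat t_r\ge7/8$, the value $0$ if $\hat t_r\le-7/8$, and $\bot$ otherwise.

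Then $t_r=1$ is read as $1$, and a node read as $1$ has $t_r\ge3/4$. The symmetric statements hold for $0$. Substituting these bounds in the functions $L_r$ verifies every gate condition on pure inputs. The two functions of a PURIFY gate cannot both vanish, so one of its outputs is always pure. The assignment solves the instance.

*Part 2.* Say $w_1<0$ is rational, and choose a rational $p^*$ near which $h$ is twice continuously differentiable. Choose rational $y,a,v$ with
$$y\pm a\gg0,\qquad p^*\cdot y=v\cdot a=1,\qquad p^*\cdot a=v\cdot y=0.$$

A *curved buyer* has budget $1$ and the baskets $(1+\eta\lambda^2/2)\,y+\lambda a$ for $\lambda\in[-1,1]$. At prices $p_0(p^*+\eta Lv)$ with $|L|\le1$ and $|p_0-1|\le\eta$, basket $\lambda$ costs
$$p_0\big(1+\eta(\lambda^2/2+\lambda L)\big).$$
She therefore chooses $\lambda=-L$ and demands $y-La+O(\eta)$. We use two types of blocks.

- In a block of type $-1$, the only tenant is a curved buyer. Then $v\cdot A=-L+O(\eta)$.
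- In a block of type $+1$, a follower with budget $b_0=2/|w_1|$ has a curved buyer as neighbor 1. Her other neighbors have basket $y$ and budget $1$. Differentiating (4) gives $v\cdot A=b_0\,v\cdot\nabla h(p^*)+L+O(\eta)$.

Take an instance $(Q,\zeta)$ from Theorem B, with $\zeta<1$. Using $\alpha\beta=\big(\frac{\alpha+\beta}2\big)^2-\big(\frac{\alpha-\beta}2\big)^2$, write $Q=\sum_r\sigma_rL_r^2$, with $\sigma_r=\pm1$ and $L_r$ rational and affine. Scale $Q$ and $\zeta$ by the square of a small rational so that $|L_r|\le1$ on the box.

For each $r$, create two blocks of type $\sigma_r$, with affine maps $L_r(t)v$ and $-L_r(t)v$. Apply Lemma 5 with $\bar A=0$ and $\tau=\zeta/4$. The terms involving $\nabla h(p^*)$ cancel within each pair, so
$$F_i=2\sum_r\sigma_rL_r(t)\,\partial_iL_r+O(\Delta^2\eta)=\partial_iQ(t)+O(\Delta^2\eta).$$
For a suitable $\eta$ of polynomial bit length, $t$ satisfies the conditions of Theorem B with tolerance $\zeta/2$.

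For a suitable $\varepsilon\le\eta/3$ of polynomial bit length, a solution of $\mathrm{EQ}(u)$ determines $t$ up to any prescribed exponentially small error. Round to $\pm1$ every coordinate whose estimate is within that error of $\pm1$. The resulting point satisfies the conditions with tolerance $\zeta$.

*Existence.* In either construction, let $S$ be the total budget and restrict each price to $[1/s_j,\,S/s_j]$. Restrict each bundle to a compact convex set containing its owner's demands at such prices. For a neighbor, this set can be chosen strictly positive on her block.

Apply Kakutani's theorem to the correspondence that replaces bundles by demands, and prices by the projection of price plus excess demand onto these intervals. At a lower price bound, the buyer who wants only that good demands at least its supply. At an upper bound, total demand is at most the supply. So excess demand vanishes at a fixed point, which is a CE. ∎
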